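\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\rel}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PosSLP}{\ensuremath{\mathsf{PosSLP}}}
\newcommand{\im}{\mathbf{i}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{The Complexity of Model Checking\\ Markov Chains of Small Dynamical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Viewed as a distribution transformer, a Markov chain produces a sequence of distributions $\mu, M\mu, M^2\mu,\dots$, which can be checked against an $\omega$-regular property over semialgebraic targets. A known reduction to linear dynamical systems makes this problem decidable when the chain has dynamical dimension at most three. We ask what the problem costs, and whether the reduction loses anything. We exhibit one fixed property that is \PSPACE-complete to check on four-state ergodic chains, with the single target ``state~1 has probability below $1/2$''. Every fixed property can be checked in \PSPACE{} up to dynamical dimension three. For chains of polynomially bounded period, polynomial time with a \PosSLP{} oracle suffices in two cases: for fixed properties in dynamical dimension two, and in any fixed dynamical dimension if no target polynomial vanishes at a limit distribution. For contracting linear dynamical systems, both cases already contain a \PSPACE-complete problem in the plane. Thus, unless the counting hierarchy collapses, stochasticity gives a computational advantage that the reduction discards.
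\end{abstract}

\section{Introduction}

Suppose that a Markov chain models the weather, and that each day we record whether it puts the chance of rain below 50\%. The record is an infinite word, determined by the transition probabilities and by today's conditions. To verify a temporal property of this word is to treat the chain as a \emph{distribution transformer}~\cite{Agrawal,source}. If the model distinguishes only three or four kinds of weather, how hard can verification be?

Formally, a linear dynamical system (LDS) is a pair $(v,A)$ with $v\in\rat^k$ and $A\in\rat^{k\times k}$. Given a finite collection $\mathcal T$ of semialgebraic targets, its \emph{characteristic word} $\alpha$ has letters $\alpha(n)=\{T\in\mathcal T: A^nv\in T\}$. When there is one target we write the letters as $0$ and $1$. The model-checking problem asks whether $\alpha$ belongs to an $\omega$-regular language $\mathcal L$. A Markov chain with $k$ states is an LDS $(\mu,M)$ in which $\mu$ and all columns of $M$ are distributions. Numbers are written in binary throughout.

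With no bound on the number of states, even reachability for Markov chains subsumes the Skolem and Positivity problems~\cite{Akshay,Vahanwala}. Recent preprints give algorithms for the former, and for the latter on simple recurrences~\cite{Baccetti,Skolem}. In small dimension, decidability of full model checking is known~\cite{loops}. Aghamov \emph{et al.}~\cite{source} define the \emph{dynamical dimension} of $M$ to be its number of eigenvalues $\lambda$ with $0<|\lambda|<1$, counted with multiplicity. They reduce chains of dynamical dimension $d$ to contracting LDS of dimension $d$, and deduce decidability for $d\le3$. They close with two reasons why chains might be easy in practice: the dynamical dimension may be small, and the limit distributions may avoid the boundaries of the targets.

Their results concern decidability, and leave open whether either circumstance makes the problem computationally easy. The closest complexity result is due to Karimov, Ouaknine, and Worrell~\cite{KOW}, who check LTL formulas on LDS of dimension at most three in exponential space, the formula being part of the input. The classical \NP-hardness proof for the Skolem problem~\cite{BP} needs unbounded dimension, and up to dimension four that problem is in $\mathsf{coRP}$~\cite{BOW}. We know of no earlier \NP- or \PSPACE-hardness result for checking a fixed property in dimension at most three.

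\subsection*{Our contributions}

Our first result is that arbitrary polynomial-space computations can be encoded in a four-state chain. Neither the target nor the property depends on the computation.

\begin{theorem}[Main hardness result]\label{thm:hard}
There is a fixed $\omega$-regular language $\mathcal L_0\subseteq\{0,1\}^\omega$ for which model checking is \PSPACE-complete on each of the following classes:
\begin{itemize}
\item[(a)] four-state Markov chains whose transition probabilities are all positive, with the single target $\{x: x_1<1/2\}$;
\item[(b)] two-dimensional LDS whose eigenvalues satisfy $0<|\lambda|<1$, with the single target $\{x: x_2>1/2\}$.
\end{itemize}
\end{theorem}

The matching upper bound holds for any number of states and arbitrary semialgebraic targets.

\begin{theorem}[General upper bound]\label{thm:pspace}
For every fixed $\omega$-regular language, model checking is in \PSPACE{} for Markov chains of dynamical dimension at most three, and for LDS with an invertible matrix of dimension at most three.
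\end{theorem}

The systems in Theorem~\ref{thm:hard}(b) have both of the favourable features above: they are planar, and their limit is far from the boundary of the target. We show that for Markov chains, in contrast, either feature leads to a much better algorithm.

\begin{definition}
The \emph{period} of $M$ is the least $c\ge1$ such that $\lambda^c=1$ for all eigenvalues $\lambda$ of modulus one. The \emph{limit distributions} of $(\mu,M)$ are the accumulation points of $(M^n\mu)_n$. An instance is \emph{non-critical} if no polynomial in the description of its targets vanishes at a limit distribution.
\end{definition}

The period is $1$ for ergodic chains, at most $k$ for irreducible chains, and bounded when $k$ is bounded. Recall that \PosSLP{} is the problem of deciding whether an integer given by an arithmetic circuit is positive. It captures polynomial time with unit-cost rational arithmetic, and lies in the counting hierarchy~\cite{ABKM}.

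\begin{theorem}[Main tractability result]\label{thm:easy}
With an oracle for \PosSLP, model checking a Markov chain takes time polynomial in the input size and the period in each of the following cases:
\begin{itemize}
\item[(a)] the language is fixed and the dynamical dimension is at most two;
\item[(b)] the dynamical dimension is bounded by a constant, the instance is non-critical, and the language is given in the input by a deterministic Muller automaton.
\end{itemize}
The oracle is used only to evaluate polynomially many letters of the characteristic word.
\end{theorem}

Chains with at most three states fall under (a). If $\PSPACE=\mathsf P^{\PosSLP}$ then the counting hierarchy collapses, so we obtain the following.

\begin{corollary}\label{cor:sep}
Suppose that the counting hierarchy does not collapse. Then four is the least number of states for which some fixed $\omega$-regular property is \PSPACE-hard to check. Moreover, the planar problem of Theorem~\ref{thm:hard}(b) has no polynomial-time reduction to non-critical instances on chains with a bounded number of states.
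\end{corollary}

The reason for the difference is geometric. A planar LDS can spiral around its limit exponentially many times while barely contracting, and we can make each revolution emit one step of a computation. A stochastic matrix, once observed at a suitable stride, must contract noticeably with every revolution. This leaves time for only polynomially many sign changes before the asymptotic behaviour takes over.

Sec.~\ref{sec:background} collects the background. We prove Theorems~\ref{thm:pspace} and~\ref{thm:easy} in Sec.~\ref{sec:upper} and Theorem~\ref{thm:hard} in Sec.~\ref{sec:hard}. Sec.~\ref{sec:discussion} discusses what remains open.

\section{Mathematical background}\label{sec:background}

\subsection{Inputs and automata}

A target is given as a Boolean combination of sign conditions on integer polynomials, with exponents written in unary. We write $\poly$ for a quantity bounded by an effective polynomial in the input size. The polynomial may depend on the bound on the dimension, and on the language if that is fixed. For Theorem~\ref{thm:easy}, the period counts towards the input size in unary.

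A deterministic Muller automaton has a finite state set $S$ and a transition function $\delta$, which we extend to words and to sets of states. Acceptance depends only on the set of states visited infinitely often. We write $\beta[i,j)$ for the factor $\beta(i)\cdots\beta(j-1)$ of a word $\beta$.

Given $n$ in binary, we can clear denominators and use repeated squaring to build an arithmetic circuit whose value has the sign of $p(A^nv)$. Hence the letter $\alpha(n)$ is computable in polynomial time with a \PosSLP{} oracle, and in particular in polynomial space~\cite{ABKM}.

\subsection{Algebraic numbers and exponential polynomials}

Call an algebraic number \emph{short} if its degree and logarithmic Weil height are $\poly$. We use the following standard facts. A nonzero short number has modulus between $2^{-\poly}$ and $2^{\poly}$, and a quotient of two short numbers is short. In a number field of bounded degree, sums and products of polynomially many short numbers are short, as are the roots of a polynomial of degree $\poly$ with short coefficients. All these numbers can be computed, and approximated to $\poly$ bits, in polynomial time.

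We need the following consequence of the Baker--W\"ustholz theorem~\cite{BW}; see \cite[Lemma~1]{KOW}. If $\gamma,z$ are short, $|\gamma|=1$, $n\in\intg$, and $\gamma^n\ne z$, then
\begin{equation}\label{eq:baker}
|\gamma^n-z|\ge(|n|+2)^{-\poly}.
\end{equation}

An \emph{exponential polynomial} is a sequence $u_n=\sum_\rho P_\rho(n)\rho^n$ with distinct nonzero \emph{roots} $\rho$ and nonzero polynomials $P_\rho$. It is \emph{short} if $\sum_\rho(\deg P_\rho+1)=\poly$ and its roots and coefficients are short elements of a number field of bounded degree. For an invertible rational matrix $A$ of bounded dimension, the Jordan form shows that $p(A^nv)$ is a short exponential polynomial, computable in polynomial time. Its roots are products of at most $\deg p$ eigenvalues of $A$.

Let $E$ be the shift $(Eu)_n=u_{n+1}$, and let $\Delta=E-1$. For a sequence $u$ and a smooth function $F$ we have
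\begin{align}
u_{T+j}&=\sum_{m=0}^{j}\binom jm\Delta^mu_T,\label{eq:newton}\\
\Delta^mF(T)&=\int_{[0,1]^m}F^{(m)}(T+t_1+\dots+t_m)\,dt.\label{eq:average}
\end{align}

\subsection{Rational stochastic matrices}

The following is the decomposition of \cite[Sec.~3]{source}, with sizes recorded.

\begin{lemma}\label{lem:decomp}
Let $(\mu,M)$ have $k$ states, dynamical dimension $d$, and period $c$. In polynomial time we can compute $Q\in\rat^{k\times d}$, $v\in\rat^d$, and $A\in\rat^{d\times d}$, whose eigenvalues are those of $M$ with $0<|\lambda|<1$, such that
\[
M^{k+n}\mu=s_n+QA^nv\qquad(n\ge0).
\]
Here $s_{n+c}=s_n$, each $s_n$ is a rational vector of size $\poly$ computable in polynomial time, and $c\le2^{\poly}$.
\end{lemma}
\begin{proof}
The eigenvalues of modulus one are roots of unity and have no nontrivial Jordan blocks \cite[Sec.~2]{source}. Their orders $m$ satisfy $\varphi(m)\le k$, so $m\le2k^2$ and $c\le(2k^2)^k$. Let $g$ be the characteristic polynomial with all factors $X$ and all cyclotomic factors $\Phi_m$ removed. Let the columns of $Q$ be a basis of $\ker g(M)$, and define $A$ by $MQ=QA$. Linear algebra gives $M^k\mu=Qv+\sum_ms^{(m)}$ with $s^{(m)}\in\ker\Phi_m(M)$. Take $s_n=\sum_mM^{n\bmod m}s^{(m)}$.
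\qed
\end{proof}

The vectors $s_0,\dots,s_{c-1}$ are the limit distributions. The property of $A$ that a general contracting matrix lacks is the following.

\begin{theorem}[Dmitriev and Dynkin \cite{DD}; see also \cite{KS}]\label{thm:DD}
Every eigenvalue $z$ of a $k\times k$ stochastic matrix, $k\ge3$, satisfies $\Real z+|\Imag z|\tan(\pi/k)\le1$.
\end{theorem}

We always assume $k\ge3$, adding unreachable absorbing states if necessary.

\section{Proofs of the upper bounds}\label{sec:upper}

We split the characteristic word into an exponentially long prefix and a tail, and proceed through five lemmata.
\begin{enumerate}
\item Lemmata~\ref{lem:damp} and~\ref{lem:split} compress the prefix. This is where stochasticity matters.
\item Lemma~\ref{lem:tail} shows that, in dimension at most three, the tail is the coding of a rotation.
\item Lemma~\ref{lem:aut} bounds how much of the tail an automaton needs to read, and Lemma~\ref{lem:euclid} lets us read it quickly.
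\end{enumerate}

\subsection{The prefix}

Call $z\ne0$ \emph{$k$-damped} if $|\Arg z|\le k\log(1/|z|)$. Such numbers lie in the closed unit disc, include the interval $(0,1]$, and are closed under multiplication.

\begin{lemma}\label{lem:damp}
Let $M$ have $k$ states and bounded dynamical dimension $d$, and let $c'\ge1$ be given in unary. In polynomial time we can find a positive multiple $q\le(4k)^dc'$ of $c'$ such that $\lambda^q$ is $k$-damped for every eigenvalue $\lambda$ with $0<|\lambda|<1$.
\end{lemma}
\begin{proof}
Put $a=\pi/k$. By Dirichlet's simultaneous approximation theorem, some such multiple $q$ has $|\Arg\lambda^q|\le a/2$ for all $d$ eigenvalues. Trying all candidates numerically, we find one with $|\Arg\lambda^q|\le a$ for all of them.

Write $\lambda^q=re^{\pm\im\phi}$ with $0\le\phi\le a$. Theorem~\ref{thm:DD}, applied to $M^q$, gives $r\cos(a-\phi)\le\cos a$. Therefore
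\[
\log(1/r)\ge\log\cos(a-\phi)-\log\cos a.
\]
The right-hand side is concave in $\phi$, vanishes at $0$, and is at least $a^2/2$ at $a$. It is thus at least $a\phi/2\ge\phi/k$.
\qed
\end{proof}

The next lemma needs no oracle. It is an Archimedean counterpart of the $p$-adic algorithm of~\cite{BOW}, which isolates polynomially many candidate zeros of a recurrence sequence.

\begin{lemma}\label{lem:split}
Let $u$ be a real-valued short exponential polynomial whose roots are $k$-damped, with $k=\poly$. Let $1\le N\le2^{\poly}$, and suppose that $|\rho_0|^N\ge2^{-\poly}$ for some root $\rho_0$. In polynomial time we can partition $\{0,\dots,N\}$ into polynomially many intervals on each of which $\sgn u_n$ is constant.
\end{lemma}
\begin{proof}
We first show that $u$ cannot stay very small for long. Let $K=\sum_\rho(\deg P_\rho+1)$ and $e=\deg P_{\rho_0}$, and put
\[
\chi(X)=(X-\rho_0)^{e}\prod_{\rho\ne\rho_0}(X-\rho)^{\deg P_\rho+1}.
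\]
Then $\chi(E)u_n=b\rho_0^n$, where $b$ is the leading coefficient of $P_{\rho_0}$ multiplied by $e!\,\rho_0^e\prod_{\rho\ne\rho_0}(\rho_0-\rho)^{\deg P_\rho+1}$. So $b$ is short and nonzero. The polynomial $\chi$ has degree $K-1$, and the moduli of its coefficients sum to at most $2^K$. Hence, for some integer $B=\poly$,
\begin{equation}\label{eq:window}
\max_{0\le j<K}|u_{n+j}|\ge2^{-B}\qquad(0\le n\le N).
\end{equation}

Next we approximate $u$ by polynomials. Let $F(t)=\sum_\rho P_\rho(t)e^{t\Log\rho}$. Damping gives $|\Log\rho|\le(k+1)\log(1/|\rho|)$. So for real $\xi\in[1,2N]$ and complex $t$ with $|t-\xi|\le\xi/(k+1)$, we have $\Real(t\Log\rho)\le0$. After increasing $B$, we have $|F|\le2^B$ on all these discs. Cauchy's estimate yields
\[
|F^{(m)}(\xi)|\le2^B\,m!\,\bigl((k+1)/\xi\bigr)^m.
\]
Fix an integer $T\in[1,N]$ and put $J=\min(\lfloor T/(2k+2)\rfloor,N-T)$. By~\eqref{eq:average}, for $m\le j\le J$,
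\[
\Bigl|\binom jm\Delta^mu_T\Bigr|\le2^B\bigl(j(k+1)/T\bigr)^m\le2^{B-m}.
\]
Dropping the terms with $m\ge D=2B+4$ from~\eqref{eq:newton} thus costs at most $2^{-B-3}$.

All roots lie in the closed unit disc, so repeated squaring with rounding approximates $u_T,\dots,u_{T+D-1}$ to within $2^{-\poly}$ in polynomial time. In this way compute $\Delta^mu_T$ for $m<D$ to within $2^{-B-3}/(DN^D)$. We obtain a rational polynomial $P$ of degree less than $D$ with
\[
|P(j)-u_{T+j}|\le2^{-B-2}\qquad(j=0,\dots,J).
\]

Using real root isolation, partition $\{0,\dots,J\}$ into $O(D)$ intervals on which the signs of both $P\pm2^{-B-1}$ are constant. Where $|P|>2^{-B-1}$, the term $u_{T+j}$ has the sign of $P(j)$. On any other interval $|u_{T+j}|<2^{-B}$, so by~\eqref{eq:window} the interval has fewer than $K$ elements, and we split it into singletons.

Starting from $T=1$ and repeatedly replacing $T$ by $T+J+1$, we cover $\{1,\dots,N\}$ in $O(k\log(2N))$ rounds. We add the singleton $\{0\}$.
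\qed
\end{proof}

\subsection{The tail}

Call an invertible rational matrix $A$ of dimension at most three \emph{rotating} if it has an eigenvalue $\lambda$ such that $\gamma=\lambda/|\lambda|$ is not a root of unity.

If $A$ is not rotating, then $\lambda^{5040}>0$ for every eigenvalue $\lambda$. Indeed, $\lambda/\overline\lambda$ is then a root of unity of degree at most six, so its order divides $2520$. In this case we put $\gamma=(3+4\im)/5$, merely to treat both cases together. In either case $\gamma$ is short, has degree at most $12$, and is not a root of unity.

The next lemma is essentially in \cite[Secs.~4.2 and~5]{KOW}. We include a proof because we need its last assertion.

\begin{lemma}\label{lem:tail}
Let $u_n=p(A^nv)$ with $A$ invertible of dimension at most three. In polynomial time we can compute $N_0\le2^{\poly}$ and Laurent polynomials $f_0,\dots,f_{5039}$, real on the unit circle, such that
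\[
\sgn u_n=\sgn f_{n\bmod5040}(\gamma^n)\qquad(n\ge N_0).
\]
The zeros of each nonzero $f_j$ are short, and differ from $\gamma^n$ for all $n\ge N_0$. If $A$ is not rotating, the $f_j$ are constants. If $A$ is two-dimensional and rotating, with eigenvalues of modulus $r<1$, we can ensure that $r^{N_0}\ge2^{-\poly}$.
\end{lemma}
\begin{proof}
Fix a class $j$ modulo $5040$, and group the terms of $u_n$ by the moduli of their roots. If everything cancels, put $f_j=0$. Otherwise let $R_1>R_2>\cdots$ be the surviving moduli. They are short, so if $R_2$ exists there is a rational $\sigma\ge2^{-\poly}$ with $\sigma\le\log(R_1/R_2)$.

If $A$ is not rotating, then on this class $u_n=\sum_iR_i^ng_i(n)$ for nonzero real polynomials $g_i$. The leading term of $g_1$ determines the sign once $n\ge2^{\poly}$, and we let $f_j$ be that sign.

If $A$ is rotating, its eigenvalues are $r\gamma$, $r\overline\gamma$, and possibly a real number. On the class we then have $u_n=\sum_iR_i^ng_i(\gamma^n)$ for nonzero Laurent polynomials $g_i$, which are real on the circle by conjugation symmetry. Put $f_j=g_1$. By the theorems of Northcott and Kronecker, the height of $\gamma$ exceeds a positive absolute constant. Comparing heights, $\gamma^n$ can be a zero of $g_1$ only for $n\le\poly$.

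Factor $g_1$ and apply~\eqref{eq:baker} to each factor. For some $C=\poly$ and all $n\ge C$ we get
\[
|g_1(\gamma^n)|\ge(n+2)^{-C},\qquad\Bigl|\sum_{i\ge2}(R_i/R_1)^ng_i(\gamma^n)\Bigr|\le2^Ce^{-\sigma n}.
\]
Since $\log(n+2)\le\log(\sigma n+2)+\log(1+1/\sigma)$, the first bound exceeds the second as soon as $\sigma n\ge C'$, for some $C'=\poly$. So $N_0=C+\lceil C'/\sigma\rceil$ works for this class, and $N_0=C$ works if there is no $R_2$. We take the maximum over the classes.

In the planar case the $R_i$ are powers of $r$. We can then choose $\sigma\ge\frac12\log(1/r)$, which gives $r^{N_0}\ge r^{C+1}e^{-2C'}\ge2^{-\poly}$.
\qed
\end{proof}

The following is a quantitative form of Sem\"enov's theorem on almost periodic words; compare~\cite{MSU,Pritykin}.

\begin{lemma}\label{lem:aut}
Let $\beta$ be an infinite word, and let $R$ be a nondecreasing function such that every factor of length $\ell$ occurs in every factor of length $R(\ell)$. Put $\ell_0=0$ and $\ell_{j+1}=R(\ell_j)+1$. Let $q_0,q_1,\dots$ be the run on $\beta$ of a deterministic automaton with $m$ states, and let $N\ge\ell_m$. Then the set of states visited infinitely often is $\{q_N,\dots,q_{2N}\}$.
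\end{lemma}
\begin{proof}
Let $n>2N$. Let $v_0$ be empty, and for $j<m$ let $v_{j+1}$ be the shortest suffix of $\beta[0,n)$ having $v_j$ as a proper prefix. Inductively $|v_{j+1}|\le\ell_{j+1}$, because $v_j$ occurs in $\beta[n-\ell_{j+1},n-1)$. There are $i<j\le m$ with $q_{n-|v_i|}=q_{n-|v_j|}$. Reading $v_i$ from both positions gives $q_n=q_{n'}$, where $n'=n-|v_j|+|v_i|\in[N,n)$. So every state visited after time $2N$ is among $q_N,\dots,q_{2N}$.

It remains to show that a state visited at a time $n\ge N$ is visited again. The \emph{rank} of a word $w$ is $|\delta(S,w)|$. Let $r(\ell)$ be the least rank of a factor of length $\ell$. This function is nonincreasing with values in $\{1,\dots,m\}$, so $r(\ell_t)=r(\ell_{t+1})$ for some $t<m$. Put $L=R(\ell_t)<N$. Every factor of length $L$ or $L+1$ then has rank exactly $r(\ell_t)$.

For $n\ge L$, the set $I_n=\delta(S,\beta[n-L,n))$ contains $q_n$. By the equality of ranks, the letter $\beta(n)$ maps $I_n$ bijectively onto $I_{n+1}$.

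Fix $n\ge L$. Let $w_0=\beta[n-L,n)$, and let $w_{j+1}$ be a prefix of $\beta[n-L,\infty)$ having $w_j$ as a proper suffix. Write $w_j=w_0y_j$, and pick $i<j$ with $\delta(q_n,y_i)=\delta(q_n,y_j)$. Put $n'=n+|w_j|-|w_i|>n$. The word $w_i$ occurs at position $n'-L$, so $I_{n'}=I_n$ and
\[
\delta(q_{n'},y_i)=\delta(q_n,y_j)=\delta(q_n,y_i).
\]
Since $y_i$ acts injectively on $I_n$, we conclude that $q_{n'}=q_n$.
\qed
\end{proof}

Our last tool is the familiar Euclidean renormalisation of a rotation; see~\cite{AHT} for a related algorithm on more general interval maps.

\begin{lemma}\label{lem:euclid}
Fix a finite monoid. Let $h$ map $\{0,\dots,b-1\}$ to the monoid, and be given by its constant values on $t$ intervals. Given $0\le a,x<b$ and $N$ in binary, we can compute the ordered product $\prod_{i=0}^{N-1}h((x+ia)\bmod b)$ in polynomial time.
\end{lemma}
\begin{proof}
If $a=0$, use repeated squaring. Otherwise we may assume $a\le b/2$, by applying the reflection $y\mapsto b-1-y$ if necessary. Cut the sequence of arguments into \emph{laps} at the points where it wraps around. There are $\lfloor(x+(N-1)a)/b\rfloor$ such points. The product along a lap, or part of one, is a product of at most $t$ powers. This handles the first and last laps.

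Every other lap is complete and starts at some $y\in\{0,\dots,a-1\}$, and its successor starts at $(y-b)\bmod a$. Let $h'(y)$ be the product along the lap starting at $y$. For $0\le e\le b$, this lap has $\lceil(e-y)/a\rceil$ points below $e$. As a function of $y$, that number changes only at $e\bmod a$. So $h'$ is constant on at most $t+1$ computable intervals.

The product of the complete laps is therefore an instance of the same problem with modulus $a\le b/2$. The recursion has depth $O(\log b)$ and adds at most one interval per level.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

Apply Lemma~\ref{lem:decomp}, feed the first $k$ letters to the automaton, and count time from there. For an LDS take $s_n=0$, $Q=I$, $c=1$, and skip no letters. Put $c'=5040c$.

Apply Lemma~\ref{lem:tail} to $p(s_j+QA^nv)$ for every target polynomial $p$ and every $j<c$. Its bounds are uniform in $j$, so we may use a common $N_0\le2^{\poly}$ with $N_0\ge1$. Let $Z$ consist of $1$ and the zeros on the unit circle of all the nonzero Laurent polynomials obtained. For $n\ge N_0$ we have $\gamma^n\notin Z$, and the letter at time $n$ depends only on $n\bmod c'$ and on the arc of the complement of $Z$ that contains $\gamma^n$. Let $\beta$ be the characteristic word from time $N_0$ on.

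We bound the recurrence function of $\beta$, as in \cite[Sec.~2.2]{KOW}. The factor of length $\ell$ at time $n$ is determined by $n\bmod c'$ and by the arc containing $\gamma^n$ among those cut out by the points $\gamma^{-i}z$, for $i<\ell$ and $z\in Z$. By~\eqref{eq:baker}, applied to quotients of elements of $Z$, these arcs have length at least $\varepsilon=(\ell+2)^{-C}$ for some $C=\poly$.

By the pigeonhole principle there is $1\le t\le9/\varepsilon$ with $|\Arg\gamma^{c't}|<\varepsilon$. By~\eqref{eq:baker} we may also assume $|\Arg\gamma^{c't}|\ge(c't+2)^{-C}$. Advancing time in steps of $c't$ preserves the residue modulo $c'$, and enters any prescribed arc within $8(c't+2)^C$ steps. Since $c'\le2^{\poly}$, Lemma~\ref{lem:aut} applies with $R(\ell)=(\ell+2)^{\poly}$.

The automaton has a fixed number of states, so we can take $N=2^{\poly}$ in that lemma. To decide acceptance, simulate the automaton for $N_0+2N$ steps, computing each letter in polynomial space. The algorithm needs only the bounds $N_0$ and $N$, and never constructs $Z$.
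\qed

\subsection{Proof of Theorem~\ref{thm:easy}}

Now $c=\poly$. Apply Lemma~\ref{lem:decomp} and handle the first $k$ letters as above. Let $q=\poly$ be the multiple of $c'=5040c$ given by Lemma~\ref{lem:damp}. For each target polynomial $p$ and each $j<q$, consider
\[
u^{p,j}_m=p\bigl(s_j+QA^j(A^q)^mv\bigr),
\]
the value of $p$ at time $qm+j$. This is a short exponential polynomial. Its roots are products of eigenvalues of $A^q$, and so are $k$-damped. We may ignore the sequences that are identically zero.

We claim that there is a multiple $N_0\le2^{\poly}$ of $q$ such that the word from time $N_0$ on has one of the forms described below, and Lemma~\ref{lem:split} partitions the range $m\le N_0/q$ for every $u^{p,j}$.

\smallskip\noindent\emph{Non-critical instances.}
The number $1$ is a root of $u^{p,j}$, with coefficient $p(s_j)\ne0$. So Lemma~\ref{lem:split} applies with $\rho_0=1$. Moreover $|p(s_j)|\ge2^{-\poly}$, and all other roots have modulus at most $1-2^{-\poly}$. Hence $u^{p,j}_m$ has the sign of $p(s_j)$ once $m\ge2^{\poly}$. For a suitable $N_0$, the tail has period $q$.

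\smallskip\noindent\emph{Dimension at most two, $A$ not rotating.}
Take $N_0$ from Lemma~\ref{lem:tail}, rounded up to a multiple of $q$. Again the tail has period $q$. All roots of $u^{p,j}$ are positive reals, because $5040$ divides $q$. Divide the sequence by the $m$th power of its largest root. This preserves signs and puts all roots in $(0,1]$, so Lemma~\ref{lem:split} applies with $\rho_0=1$.

\smallskip\noindent\emph{Dimension two, $A$ rotating.}
Take $N_0$ from the last assertion of Lemma~\ref{lem:tail}, rounded up to a multiple of $q$. We still have $r^{N_0}\ge2^{-\poly}$. Every root $\rho$ of $u^{p,j}$ satisfies $|\rho|^{N_0/q}\ge r^{N_0\deg p}\ge2^{-\poly}$, so Lemma~\ref{lem:split} applies. The tail is the word $\beta$ of the previous proof.

\smallskip
This establishes the claim. Take the common refinement of the polynomially many partitions. As $m$ ranges over one of its intervals, the block of $q$ letters starting at time $qm$ does not change. We evaluate one block per interval with the oracle. This writes the prefix of length $N_0$ as
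\begin{equation}\label{eq:prefix}
w_1^{e_1}\cdots w_t^{e_t},\qquad t=\poly,\quad|w_i|=q,
\end{equation}
with exponents in binary. Repeated squaring of transition maps gives the state reached after this prefix, in time polynomial also in the size of the automaton.

In the first two cases the tail is $w^\omega$ for one further block $w$, and acceptance is determined after reading $|S|+1$ copies of $w$. This proves (b), and also (a) when $A$ is not rotating.

In the third case, let $N\le2^{\poly}$ be as in the proof of Theorem~\ref{thm:pspace}, rounded up to a multiple of $q$. The \emph{summary} of a finite word maps each state to the state reached and the set of states visited on reading the word. As the automaton is fixed, summaries form a fixed finite monoid. By Lemma~\ref{lem:aut} it suffices to compute the summaries of $\beta[0,N)$ and $\beta[N,2N)$.

The set $Z$ now has polynomial size. We can compute it in polynomial time, together with the letter attached to each arc and each residue. Identify the circle with $\rel/\intg$, and $\gamma$ with $\theta$. By~\eqref{eq:baker} there is $\eta=2^{-\poly}$ such that the points of $Z$ are at distance at least $\eta$ from each other, and from $n\theta$ for $N_0\le n\le N_0+2N$.

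Take $b=\lceil4(N_0+2N)/\eta\rceil$. Approximate $\theta$ by $a/b$, and the points of $Z$ by multiples of $1/b$, each to within $1/b$. No relevant point moves by more than $\eta/4$, so no letter changes. The summary of the block of $q$ letters starting at time $qm$ is now a function of $qma\bmod b$ that is constant on at most $q|Z|+1$ computable intervals. Two applications of Lemma~\ref{lem:euclid} complete the proof.
\qed

\section{Proofs of the hardness results}\label{sec:hard}

Both problems in Theorem~\ref{thm:hard} are in \PSPACE{} by Theorem~\ref{thm:pspace}. We prove hardness under polynomial-time many-one reductions, in three steps.
\begin{enumerate}
\item Lemma~\ref{lem:program} turns a quantified Boolean formula into a highly regular stream of bits, which a fixed automaton evaluates.
\item Lemma~\ref{lem:polynomial} expresses such a stream as $\lfloor g(i)\rfloor\bmod2$ for a polynomial $g$.
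\item Lemma~\ref{lem:spiral}, the main step, builds a spiral whose crossing times have exactly these parities.
\end{enumerate}

\subsection{From formulas to polynomials}

A \emph{template} is a list of $P$ entries, where $P$ is a power of two. Each entry is $0$, $1$, or one of the symbols $\mathsf b_0,\dots,\mathsf b_K$, with $K$ given in unary. Its \emph{stream} is the infinite binary word whose letter at position $Px+j$, for $0\le j<P$, is entry $j$, with $\mathsf b_l$ read as the binary digit $\lfloor x/2^l\rfloor\bmod2$.

The next lemma is a version of the bottleneck characterisation of \PSPACE{} by Cai and Furst~\cite{CF} and Hertrampf \emph{et al.}~\cite{HLSVW}. It relies on Barrington's theorem~\cite{Barrington}: from a Boolean formula of logarithmic depth and a $5$-cycle $\pi$, one can compute in polynomial time a list of instructions $(l,g_0,g_1)$, with $g_0,g_1\in S_5$, whose product is $\pi$ if the formula is true and $1$ otherwise. Here an instruction contributes $g_b$ when variable $l$ has value $b$.

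\begin{lemma}\label{lem:program}
There is a fixed deterministic automaton $\mathcal D$, with an accepting and a rejecting sink, that has the following property. From a quantified Boolean formula we can compute in polynomial time a template whose stream drives $\mathcal D$ into a sink within $P2^{K+1}$ letters. The sink is accepting if and only if the formula is true.
\end{lemma}
\begin{proof}
We may assume that the formula is $\exists y_1\forall y_2\cdots\forall y_t\,\psi$, with $t$ even and $\psi$ in conjunctive normal form. Its value is that of the complete binary NAND tree of depth $t$ with leaves $\psi(y)$.

Fix $\sigma\ne1$ in $A_5$. As in~\cite{MR}, there is a word $W$ over $A_5\cup\{X_0,X_1\}$ that evaluates to $\sigma^{\mathrm{NAND}(z_0,z_1)}$ when $X_b=\sigma^{z_b}$ and $z_b\in\{0,1\}$. Indeed, choose $g\in A_5$ such that $g\sigma g^{-1}$ does not commute with $\sigma$. The commutator of $X_0$ and $gX_1g^{-1}$ is some $\tau\ne1$ if $z_0=z_1=1$, and is $1$ otherwise. By simplicity, $\sigma^{-1}$ is a product of conjugates of $\tau$. Multiply $\sigma$ by the corresponding conjugates of the commutator, write inverses as $59$th powers, and pad with identities to a length $2^e$.

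Put $K=et$. For $0\le x<2^K$ with base-$2^e$ digits $d_1,\dots,d_t$, most significant first, define $\omega(x)\in A_5$ as follows.
\begin{itemize}
\item If the letters $W(d_1),\dots,W(d_t)$ are all variables, say $X_{y_1},\dots,X_{y_t}$, then $\omega(x)=\sigma^{\psi(y)}$.
\item Otherwise let $W(d_j)$ be the first constant. Then $\omega(x)=W(d_j)$ if $d_{j+1}=\dots=d_t=0$, and $\omega(x)=1$ if not.
\end{itemize}
Consider digits $d_1,\dots,d_j$ that select variables $X_{y_1},\dots,X_{y_j}$. By downward induction on $j$, the ordered product of $\omega(x)$ over all $x$ starting with these digits is $\sigma^z$, where $z$ is the value of the node $y_1\cdots y_j$ of the tree. So $\omega(0)\cdots\omega(2^K-1)=\sigma$ exactly when the formula is true.

For each $g\in A_5$, the condition $\omega(x)=g$ is a formula of logarithmic depth in the bits of $x$, and $g$ is a product of $5$-cycles. Concatenating Barrington programs, we obtain a list of instructions with product $\omega(x)$.

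Encode the instruction $(l,g_0,g_1)$ by $16$ template entries: a $15$-bit code for $(g_0,g_1)$, followed by $\mathsf b_l$. Begin the template with a further code \textsc{test}, followed by $\mathsf b_K$. Pad it with trivial instructions until its length is a power of two.

The automaton $\mathcal D$ reads blocks of $16$ bits and maintains the running product in $S_5$. It ignores \textsc{test} followed by $0$. On \textsc{test} followed by $1$ it accepts if the product is $\sigma$, and rejects otherwise. This first happens at $x=2^K$.
\qed
\end{proof}

The following is an elementary case of Amice's estimates for Mahler coefficients~\cite{Amice}.

\begin{lemma}\label{lem:polynomial}
Given a template, put $D=P(K+2)$. In polynomial time we can compute $a_0,\dots,a_D\in2^{-K}\intg\cap[0,2)$ such that, for $g(i)=\sum_{j=0}^Da_j\binom ij$, letter $i$ of the stream is $\lfloor g(i)\rfloor\bmod2$ for all $i\ge0$.
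\end{lemma}
\begin{proof}
Let $\tilde g(Px+j)$ be entry $j$ if that entry is a constant, and $x/2^l$ if it is $\mathsf b_l$. The stream is $\lfloor\tilde g(i)\rfloor\bmod2$. Moreover, $\tilde g$ takes values in $2^{-K}\intg$, and $(E^P-1)^2\tilde g=0$.

As $P$ is a power of two, $\Delta^P=(E^P-1)+2H(E)$ for an integer polynomial $H$. In the binomial expansion of $(\Delta^P)^{K+2}$, every term is divisible by $(E^P-1)^2$ or by $2^{K+1}$. Hence $\Delta^j\tilde g$ takes even integer values for all $j\ge D$. Put $a_j=\Delta^j\tilde g(0)\bmod2$. By~\eqref{eq:newton}, $g(i)-\tilde g(i)\in2\intg$ for all $i$.
\qed
\end{proof}

\subsection{From polynomials to spirals}

A \emph{rise} of a binary word $\alpha$ is a position $n$ with $\alpha(n)=0$ and $\alpha(n+1)=1$.

\begin{lemma}\label{lem:spiral}
Let $K$ and $D\ge2$ be given in unary and $I\ge D$ in binary. Let $g(i)=\sum_{j=0}^Da_j\binom ij$ with $a_j\in2^{-K}\intg\cap[0,2)$. In polynomial time we can compute $w,\lambda\in\rat(\im)$ with $0<|\lambda|<1$ and the following property. The word defined by
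\[
\alpha(n)=1\iff\Imag(w\lambda^n)>1/2
\]
has at least $I+1$ rises, and its first rises $n_0<\dots<n_I$ satisfy $n_i\equiv\lfloor g(i)\rfloor\pmod2$.
\end{lemma}

We shall sample a lightly damped sine wave at a very high rate $N$. The successive finite differences of its upward crossing points are positive and lie at widely separated scales. Different blocks of digits of the single number $N$ can therefore set the differences independently modulo~$2$.

\begin{proof}
Put
\[
\kappa=2^{-K-10}(10I)^{-D-1},\qquad h=2\pi\kappa,\qquad f(x)=e^{-\kappa x}\sin x-\tfrac12.
\]
Note that $h(I+1)\le1/10$ and $10hI\le1/2$.

\smallskip\noindent\emph{Step 1: the crossing points.}
As $f(\pi/6)<0<f(3/5)$, the function $f$ has a zero $y_0\in(\pi/6,3/5)$. Let $Y$ solve
\[
Y'=G(Y),\qquad Y(0)=y_0,\qquad\text{where }G(y)=\frac{\tan y}{1-\kappa\tan y}.
\]
On the complex disc $|y|\le1$ we have $|\tan y|\le\tan1<1.6$, so $G$ is holomorphic there and $|G|\le2$. By the existence theorem for holomorphic differential equations, $Y$ is holomorphic on $|\tau|<1/5$, with $|Y|\le1$. For real $\tau\in[0,1/10]$ we have $1/2\le Y(\tau)\le4/5$, and we claim that
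\begin{equation}\label{eq:derivatives}
\tfrac12\le Y^{(j)}(\tau)\le j!\,10^j\qquad(j\ge1).
\end{equation}

The upper bound is Cauchy's estimate. For the lower bound, write $Y^{(j)}=G_j(Y)$, where $G_1=G$ and $G_{j+1}=G\cdot G_j'$. The Taylor series of $G=\sum_{m\ge0}\kappa^m\tan^{m+1}y$ begins with the term $y$ and has nonnegative coefficients. By induction the same holds for every $G_j$. Thus $G_j(Y)\ge Y\ge1/2$.

The derivative of $\log\sin Y-\kappa Y$ is $(\cot Y-\kappa)G(Y)=1$. Hence $e^{-\kappa Y(\tau)}\sin Y(\tau)=e^\tau/2$, and so the points
\[
x_i=2\pi i+Y(hi)\qquad(0\le i\le I)
\]
are zeros of $f$.

The function $e^{-\kappa x}\sin x$ is strictly log-concave where it is positive, and $f(2\pi i+\pi/2)>0$ for $i\le I$. So $f$ has exactly two zeros in $[2\pi i,2\pi(i+1)]$: an upward crossing at $x_i$, and a downward crossing in $(2\pi i+\pi/2,\,2\pi i+\pi)$. Consecutive zeros are more than $1/2$ apart, and $f<0$ on $[-1,0]$.

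Put $b_j=\Delta^jx_0$ for $0\le j\le I$. By~\eqref{eq:average} and~\eqref{eq:derivatives},
\begin{equation}\label{eq:scales}
b_j\ge h^j/2\quad(j\ge1),\qquad b_j\le j!\,(10h)^j\quad(j\ge2).
\end{equation}

We also need a bound on the slope. On $[-1,2\pi(I+1)]$ we have $e^{-\kappa x}\ge0.9$. If $|f(x)|\le1/10$ at a point of this interval, then $|e^{-\kappa x}\cos x|\ge\sqrt{0.81-0.36}>0.67$. Therefore, on this interval,
\begin{equation}\label{eq:slope}
|f(x)|\le1/10\ \Longrightarrow\ |f'(x)|\ge1/2.
\end{equation}
In particular, bisection computes $x_0,\dots,x_D$, and hence $b_0,\dots,b_D$, to $\poly$ bits in polynomial time.

\smallskip\noindent\emph{Step 2: the sampling rate.}
Put $N_{D+1}=100$. For $j=D,\dots,1$ in turn, choose a rational
\[
N_j\in[N_{j+1},\,N_{j+1}+6h^{-j}]
\]
such that $N_jb_j$ is within $h$ of $a_j+2\intg$. By~\eqref{eq:scales}, multiplication by $b_j$ maps this interval onto one of length at least $3$. So $N_j$ exists, and can be found with $\poly$ bits of precision.

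Let $N=N_1$. Then $100\le N\le8h^{-D}$ and $0\le N-N_j\le7h^{1-j}$. Together with~\eqref{eq:scales}, this shows that $Nb_j$ is within $8\cdot j!\,10^jh$ of $a_j+2\intg$ for $1\le j\le D$. Finally, choose a rational $\phi\in[0,2]$ such that $Nb_0+\phi$ is within $h$ of $a_0+2^{-K-1}+2\intg$.

At time $n$ we sample $f$ at $(n-\phi)/N$. By~\eqref{eq:newton}, upward crossing number $i$ occurs at the real time
\[
t_i=Nx_i+\phi=\phi+\sum_{j=0}^{i}\binom ijNb_j.
\]
The binomial coefficients are integers, and are at most $I^j/j!$. So the distance from $t_i$ to $g(i)+2^{-K-1}+2\intg$ is at most
\[
h+8h\sum_{j=1}^{D}(10I)^j+8h^{-D}\sum_{j>D}(10hI)^j\ \le\ 20\,(10I)^{D+1}h\ \le\ 2^{-K-2}.
\]
Since $g(i)\in2^{-K}\intg$, the time $t_i$ is at distance at least $2^{-K-2}$ from every integer, and $\lfloor t_i\rfloor\equiv\lfloor g(i)\rfloor\pmod2$.

\smallskip\noindent\emph{Step 3: rounding.}
Put $\lambda_*=e^{(\im-\kappa)/N}$ and $w_*=e^{-(\im-\kappa)\phi/N}$, so that
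\[
\Imag(w_*\lambda_*^n)-\tfrac12=f\bigl((n-\phi)/N\bigr).
\]
If $|\lambda|<1$, then $|w\lambda^n-w_*\lambda_*^n|\le|w-w_*|+2n|\lambda-\lambda_*|$. So $\poly$ bits of precision give $w,\lambda\in\rat(\im)$ with $0<|\lambda|<1$ for which this error is at most $\zeta=2^{-K-4}/N$ for all $n\le t_I+1$.

For such $n$, the letter $\alpha(n)$ records whether the sample of $f$ is positive, except possibly when that sample has modulus at most $\zeta$. By~\eqref{eq:slope}, an exceptional $n$ is within $2\zeta N=2^{-K-3}$ of a crossing time. By Step~2, the crossing must be a downward one.

Crossing times are more than $50$ apart. So each downward crossing has at most one exceptional position, and that position is preceded by a $1$ and followed by a $0$. Whichever letter it carries, it creates no rise. The first $I+1$ rises are therefore $\lfloor t_0\rfloor,\dots,\lfloor t_I\rfloor$.
\qed
\end{proof}

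\subsection{Proof of Theorem~\ref{thm:hard}}

Consider the automaton that remembers the previous letter and the parity of the current position, and passes the parity of each rise to $\mathcal D$. Let $\mathcal L_0$ be the set of words on which $\mathcal D$ reaches its accepting sink in this way. This is a fixed $\omega$-regular language.

Given a quantified Boolean formula, apply Lemmata~\ref{lem:program} and~\ref{lem:polynomial}, and then Lemma~\ref{lem:spiral} with $I=P2^{K+1}\ge D$. The resulting word $\alpha$ lies in $\mathcal L_0$ if and only if the formula is true. Identify $\mathbb C$ with $\rel^2$. Multiplication by $\lambda$ is a rational matrix with eigenvalues $\lambda$ and $\overline\lambda$, and $\alpha$ is the characteristic word of the orbit of $w$ with respect to $\{x:x_2>1/2\}$. This proves~(b).

For (a), there is an invertible rational $3\times3$ matrix $B$, with eigenvalues $\lambda,\overline\lambda,1$, and a rational vector $v$, such that
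\[
B^nv=\bigl(\tfrac12-\Imag(w\lambda^n),\ \Real(w\lambda^n),\ 1\bigr).
\]
We apply the embedding of \cite[Sec.~4.1]{source}, which builds on~\cite{Vahanwala}. Let $s=(\frac12,\frac16,\frac16,\frac16)$, let $Qy=(y_1,y_2,y_3,-y_1-y_2-y_3)$, and let $Q'x$ consist of the first three coordinates of $x-(\mathbf 1^\top x)s$. Then $\mathbf 1^\top Q=0$, $Q's=0$, and $Q'Q$ is the identity. Put
\[
M=s\mathbf 1^\top+\rho\,QBQ',\qquad\mu=s+\rho\,Qv,
\]
where $\rho>0$ is a rational of polynomial size, small enough that all entries are positive. Then $(\mu,M)$ is a Markov chain, and $M^n\mu=s+\rho^{n+1}QB^nv$. The first coordinate of this vector is below $1/2$ exactly when $\alpha(n)=1$.
\qed

\section{Discussion}\label{sec:discussion}

Our results put a price on the two reasons for optimism in~\cite{source}. Small dynamical dimension gives tractability, in the sense of Theorem~\ref{thm:easy}, up to dimension two. Dimension three, though decidable, is already \PSPACE-hard. Non-criticality helps in every fixed dimension, and it does so because of Theorem~\ref{thm:DD}: the planar systems of Theorem~\ref{thm:hard}(b) have eventually constant characteristic words, and are hard nonetheless.

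The four-state chains circumvent Theorem~\ref{thm:DD} by placing the threshold exactly at the stationary probability. The target then sees only the ratios of the three small eigenvalues, and these ratios need not be damped. Rapid mixing is no help, since $\rho$ can be taken exponentially small. On the other hand, if the threshold differs from the stationary probability at all, Theorem~\ref{thm:easy}(b) applies.

Some dependence on the period in Theorem~\ref{thm:easy} is to be expected. Disjoint unions of cycles have dynamical dimension zero, and encode satisfiability by the classical Chinese remainder construction~\cite{SM}.

We leave three questions open.
\begin{enumerate}
\item Can the oracle be removed from Theorem~\ref{thm:easy}? The exponents in~\eqref{eq:prefix} are computed without it. However, evaluating a letter of a three-state chain can already require the sign of $a\lambda_1^n+b\lambda_2^n-1$ with $n$ in binary.
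\item Do Theorems~\ref{thm:pspace} and~\ref{thm:easy}(a) hold when the automaton is part of the input? Lemma~\ref{lem:aut} then gives only a doubly exponential horizon.
\item Model checking is also decidable for the Markov-low-dimensional targets of~\cite{source}, in unbounded dynamical dimension. Our lower bound applies to that class, since it contains all semialgebraic subsets of $\rel^4$. Does the \PSPACE{} upper bound for fixed properties extend to it?
\end{enumerate}

\end{document}
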